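# Active Imitation Learning over Long Horizons: A Lower Bound of $L^{1-O(\alpha)}$ Queries and a Matching Example

Claude

*Autonomous unpublished manuscript*

## Abstract

The reductions of Judah, Fern and Dietterich solve an active imitation problem of horizon $T$ with $T$ calls to an i.i.d. active learner. Their guarantees therefore cost at least as many labels as a full demonstration. We ask how few action queries can suffice when the horizon is long and the learner may disagree with the expert on a fraction $\alpha$ of its steps. Our first contribution is a lower bound for every policy class. If the class has Littlestone dimension $L$, then $\Omega(\min\{\alpha T, L^{1-O(\alpha)}\})$ queries are needed, even with a realizable expert and known deterministic dynamics. Our second contribution is to show that the loss in the exponent is real. We construct classes of Littlestone dimension $L$ that can be imitated with $O(\alpha^{-2}L^{1-\Omega(\alpha)})$ queries in every environment and at every horizon. For small fixed $\alpha$, the least possible long-horizon label complexity is thus $L^{1-\Theta(\alpha)}$, and imitation can be polynomially cheaper than online learning of the same class.

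## 1 Introduction

An active imitation learner uses a simulator to choose individual states and asks an expert what to do in them. Judah et al. (2012) reduced this problem to i.i.d. active learning. If $N_a$ is the i.i.d. label complexity, their algorithm RAIL reaches regret $\epsilon$ with $T\cdot N_a(\epsilon/T^3,\delta/T)$ queries. Their experiments are far more economical than this bound. On cart-pole, about 35 queries suffice for episodes of 5000 steps. It is natural to ask how far a better algorithm could lower the guarantee when $T$ is large.

We study this question under a lenient criterion: the learned policy may err on a fraction $\alpha$ of the states that it visits. Under this criterion, the reduction to online learning (Ross et al., 2011) gives a bound of $O(L/\alpha)$ at every horizon, where $L$ is the Littlestone dimension of the policy class.

One might expect a matching $\Omega(L)$ lower bound from an environment that walks down a Littlestone tree. However, the environment sees the learner's actions and never sees the expert's. One wrong action can send it into a subtree where every label is easy, and the learner can afford $\alpha T$ wrong actions. A hard environment must therefore correct errors. How much of a Littlestone tree survives error correction turns out to depend polynomially on $L$, with an exponent set by $\alpha$.

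Our first contribution is a lower bound for every class, obtained by placing a random tree code inside its Littlestone tree. Our second contribution is a family of classes on which this lower bound has the right form. Let $\lambda(L,\alpha)$ be the least number of queries that suffices at all horizons for some class of Littlestone dimension $L$. For $\alpha\le 1/48$, the two results give

$$
\tfrac1{80}L^{1-96\alpha}-3\;\le\;\lambda(L,\alpha)\;\le\;O\!\left(\alpha^{-2}L^{1-\alpha/19}\right). \tag{1}
$$

We also show that the hardest classes need $\Theta(L/\alpha)$ queries, which locates the other end of the range.

## 2 Related Work

Judah et al. (2012, 2014) introduced the reductions considered here, building on forward training (Ross and Bagnell, 2010). Later work showed that the number of *trajectories* needed to imitate a stationary policy need not grow with $T$. This holds for finite classes (Foster et al., 2024) and, in the autoregressive setting, for VC classes (Hanneke et al., 2026; Li, 2026). Each trajectory still costs $T$ labels.

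The closest upper bound is due to Li and Zhang (2025). They count individual labels and obtain $O(\alpha^{-1}\log|H|)$ for a finite class $H$, using a version of DAgger with one query per round. Sekhari et al. (2023) bound queries to a noisy expert through online regression and the eluder dimension. Both approaches pay for learning the class online. Our results determine how much of that cost can ever be avoided.

Braverman et al. (2026) prove that learning from equivalence queries with symmetric counterexamples takes $\Theta(L)$ rounds for every finite class. Their counterexamples are chosen with knowledge of the target. In our setting the learner can inspect the environment for free, and Theorem 2 shows that the analogous statement is false.

Our proofs use several existing ideas. The hard environment plays a game of search with lies (Rivest et al., 1980), using multiplicative weights (Littlestone and Warmuth, 1994) and the splitting of pairs of hypotheses (Dasgupta, 2005; Tosh and Dasgupta, 2017). Its hypotheses are selected by a relaxed form of tree code (Schulman, 1996). The example in Section 5 uses a random two-source disperser, in the spirit of Chor and Goldreich (1988), and the passage to a spread subfamily familiar from sunflower lemmas (Alweiss et al., 2021). To our knowledge, neither side of (1) was previously known.

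## 3 Problem Setup and Background

A policy class is a set $H\subseteq\{0,1\}^X$ over a feature space $X$. An environment is a finite MDP with state set $S$, actions $\{0,1\}$, horizon $T$ and a feature map $\xi:S\to X$. The feature map lets us hold $H$ fixed while the MDP varies. A function $f:X\to\{0,1\}$ acts as the stationary policy $f\circ\xi$. We write $d_f$ for the distribution of the feature that it sees at a uniformly random time step. The expert is some $h^*\in H$.

The learner knows $H,T,S$ and $\xi$. It may simulate any policy free of charge, and it observes no rewards. An *action query* at a state $s$ returns $h^*(\xi(s))$. The learner may output any policy $\pi$, including a randomized or history-dependent one. The error of $\pi$ is

$$
e(\pi,h^*)=\frac1T\,\mathbb E_\pi\sum_{t=1}^T\mathbf 1[a_t\ne h^*(\xi(s_t))].
$$

Let $N_H(T,\alpha)$ be the least $Q$ for which some learner, in every environment and for every expert, asks at most $Q$ queries and achieves error at most $\alpha$ with probability at least $3/4$. Put $N_H(\alpha)=\sup_T N_H(T,\alpha)$.

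This criterion corresponds to regret. If the hidden reward is 1 for agreeing with the expert and 0 otherwise, the regret is exactly $T\,e(\pi,h^*)$. This reward can be made a function of the state by paying it one step later. Our lower bounds therefore apply to every learner that guarantees regret $\alpha T$ in all MDPs. Conversely, if a single deviation from the expert costs at most $u$, the regret is at most $uT\,e(\pi,h^*)$ (Ross et al., 2011).

Consider a complete binary tree whose internal nodes are labeled by points of $X$. A path in it is a sequence of labeled examples, with the direction taken at each point as the label. The tree is *shattered* if each root-to-leaf path is consistent with some $h\in H$. The Littlestone dimension $L$ is the greatest depth of a shattered tree. It equals the optimal mistake bound for online learning (Littlestone, 1988). We define $\lambda(L,\alpha)$ as the minimum of $N_H(\alpha)$ over classes of Littlestone dimension $L$. Unmarked logarithms have base 2.

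We will use the following standard conversion, which underlies the analyses of Ross et al. (2011) and Li and Zhang (2025).

**Lemma 1.** *Suppose that an online rule, in each round $t$, either halts or proposes $f_t:X\to\{0,1\}$, and that it makes at most $K$ mistakes on any sequence labeled by $h^*$. In round $t$, give it a point drawn from $d_{f_t}$ with its label. If $\tau$ is independent and uniform on $\{1,\dots,J\}$, then*

$$\Pr[\text{the rule proposes } f_\tau \text{ and } e(f_\tau,h^*)>\alpha]\le K/(\alpha J).$$

*Proof.* Given the past, the probability of a mistake in round $t$ is $e(f_t,h^*)$. The expected sum of these errors over the rounds played is therefore at most $K$. Apply Markov's inequality. □

With an optimal online learner, Lemma 1 gives

$$N_H(\alpha)\le\lceil 4L/\alpha\rceil. \tag{2}$$

## 4 Lower Bounds for Active Imitation Learning

### 4.1 Arbitrary Policy Classes

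We begin with the bound that applies to every class.

**Theorem 1.** *Let $H$ have Littlestone dimension $L\le\infty$. For every $T$ and every $0<\alpha\le1/48$,*

$$
N_H(T,\alpha)\ \ge\ \min\left\{\frac{\alpha T}{3},\ \frac{L^{1/(1+96\alpha)}}{80}\right\}-3 .
$$

*This holds even if the dynamics are deterministic and known, and each query may be an arbitrary yes/no question about the expert.*

Thresholds and linear classifiers have $L=\infty$. For them, no algorithm can guarantee regret $T/48$ with $o(T)$ queries, although the i.i.d. problem at constant accuracy needs a number of labels independent of $T$. For finite $L$, the theorem gives the left side of (1), which is $\Omega(L)$ once $\alpha=O(1/\log L)$.

The proof rests on the following notion. For nonnegative weights $\mu$ on a finite set $B\subseteq H$, let $\Psi(\mu)=\sum_{\{h,g\}}\mu(h)\mu(g)$, summed over unordered pairs of distinct members. Call $B$ *$\gamma$-splitting* if for every $\mu$ there is an $x\in X$ with

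$$
\mu\{h:h(x)=0\}\cdot\mu\{h:h(x)=1\}\ \ge\ \gamma\,\Psi(\mu). \tag{3}
$$

The first lemma turns a splitting set into an environment in which no policy can serve two experts.

**Lemma 2.** *If $B$ is $\gamma$-splitting and $T\ge10\gamma^{-1}\log|B|$, there is a deterministic environment in which $e(\pi,h)+e(\pi,g)>\gamma/2$ for every policy $\pi$ and all distinct $h,g\in B$.*

*Proof.* The state is the sequence of actions taken so far. We define its feature by induction on its length. Let $M_h$ count the past steps at which the action disagreed with $h$. The feature is a point satisfying (3) for the weights $\mu(h)=2^{-M_h}$.

Whichever action is taken next, the product of weights is halved for every pair that this point separates, and no product increases. So $\Psi$ is multiplied by at most $1-\gamma/2$ at each step. At the end of any trajectory,

$$2^{-M_h-M_g}\le|B|^2e^{-\gamma T/2}.$$

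Hence $M_h+M_g\ge0.72\,\gamma T-2\log|B|>\gamma T/2$. Take expectations and divide by $T$. □

The second lemma finds a large splitting set inside any Littlestone tree.

**Lemma 3.** *Let $n,\sigma\ge2$ be integers with $40\sigma n\le L$, and let $r=1+2\log_\sigma n$. Then $H$ contains a $\frac1{6r}$-splitting set $B$ with $2^{n-1}\le|B|\le2^n$.*

*Proof.* Put $b=40\sigma$. Fix a shattered tree of depth $nb$ and a consistent hypothesis for each of its leaves.

*The code.* Take a second binary tree, of depth $n$, and assign a string of $b$ bits to each edge. The first bit is 0 on left edges and 1 on right edges. All other bits are independent and uniform. Concatenating the strings along a path gives a path in the shattered tree. Thus each edge carries $b$ labeled examples, and each leaf $\ell$ receives a hypothesis $h_\ell$. Different leaves receive different hypotheses. From now on, nodes and edges refer to this second tree.

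Let $i_0=\lceil(\ln n)/\sigma\rceil$. To each node $v$ we attach the following lists of examples, called *tests*, whenever the path to $v$ is long enough to contain them:

- for each $1\le j<i_0$, the first example on the $j$-th last edge of the path;
- for each $i\in\{i_0,i_0\sigma,i_0\sigma^2,\dots\}$, all examples on the last $i$ edges.

There are at most $i_0+\log_\sigma n\le r$ tests. A hypothesis below $v$ makes no error on any of them. Call a leaf $\ell$ *good* if, for every node $v$ off its path, $h_\ell$ errs on at least a quarter of some test of $v$.

*Most leaves are good.* Fix $\ell$ and condition on the strings along its path, which determine $h_\ell$. Let $v$ lie $j\ge1$ edges below the node where its path leaves that of $\ell$. If $j<i_0$, then $h_\ell$ fails the one-example test at the branching point.

Otherwise, let $i$ be the largest number of the form $i_0\sigma^t$ that is at most $j$. Then $\sigma i\ge\max\{j,\ln n\}$. Reveal the bits leading to $v$ in order. Each random bit disagrees with the label of $h_\ell$ at the current point with conditional probability $1/2$. The last $i$ edges contain $i(b-1)$ random bits. By Hoeffding's inequality, the probability of fewer than $ib/4$ errors on them is at most

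$$
\exp\left(-\frac{i(b-2)^2}{8(b-1)}\right)\le e^{-ib/10}=e^{-4\sigma i}\le\frac{e^{-3j}}{n}.
$$

There are at most $n2^j$ nodes $v$ for each $j$. So $\ell$ fails to be good with probability at most $\sum_{j\ge1}(2e^{-3})^j<1/2$. Fix strings for which at least half of the leaves are good, and let $B$ consist of their hypotheses.

*Splitting.* By scaling, we may take $\mu$ to be a probability distribution on $B$. Descend from the root to a heaviest child until reaching a leaf or a node of mass at most $1/2$. The resulting node $v$ has mass $p>1/4$. Moreover,

$$\Psi(\mu)\le1-p. \tag{4}$$

Indeed, $\Psi\le1/2$ always holds, and $\Psi\le(1-p^2)/2$ if $v$ is a leaf.

Choose a uniform test of $v$ and a uniform example in it. Each member of $B$ that is not below $v$ errs on this example with probability at least $1/(4r)$. Hence, for some example, the mass $q$ of erring hypotheses satisfies $(1-p)/(4r)\le q\le1-p$. By concavity,

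$$
q(1-q)\ge\min\left\{\frac{1-p}{4r}\cdot\frac34,\ p(1-p)\right\}\ge\frac{1-p}{6r}.
$$

Together with (4), this proves (3). □

*Proof of Theorem 1.* Let $n$ be the integer part of the minimum in the statement. We may assume $n\ge2$. Put $\sigma=\lfloor2n^{96\alpha}\rfloor$, so that $\sigma\ge\max\{2,n^{96\alpha}\}$. Then

$$40\sigma n\le(80n)^{1+96\alpha}\le L,\qquad r\le1+\frac1{48\alpha}\le\frac1{24\alpha}.$$

Lemma 3 gives a $4\alpha$-splitting set $B$. Since $T\ge3n/\alpha$, Lemma 2 gives an environment in which each policy has error at most $\alpha$ for at most one expert in $B$.

Draw the expert uniformly from $B$. The environment does not depend on this choice. Once all other randomness is fixed, a learner with $Q$ binary queries has at most $2^Q$ possible outputs. It therefore succeeds with probability at most $2^Q/|B|$, which forces $Q\ge n-2$. □

### 4.2 The Hardest Classes

Lemma 2 also shows that (2) cannot be improved for all classes at once.

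**Proposition 1.** *For every $L\ge1$ and $\alpha\le1/64$, some class of VC dimension 1 and Littlestone dimension $L$ has $N_H(\alpha)\ge L/(128\alpha)$.*

*Proof.* Let $k=\lfloor1/(8\alpha)\rfloor\ge8$. Let $X$ be the non-root nodes of the complete $k$-ary tree of depth $L$, and let $H$ be the indicators of root-to-leaf paths. No two points are shattered. The Littlestone dimension is at least $L$, since we can present a child and continue below it or below a sibling. It is at most $L$, since a rule that predicts 1 only at known positive nodes and their ancestors finds a deeper positive node with each mistake.

Given a distribution on $H$, descend as in Lemma 3. The node reached has mass $p>1/(2k)$ and satisfies (4). Using this node as $x$ shows that $H$ is $\frac1{2k}$-splitting. By Lemma 2, for large $T$ a successful learner must identify the expert.

We may assume that the learner skips queries whose answers are already implied. It then receives at most $L$ positive answers, so for fixed randomness it has at most $\binom{Q+L}{L}\le(e(Q/L+1))^L$ transcripts. This number must be at least $\frac34k^L$. Hence $Q\ge L(k/4-1)\ge L/(128\alpha)$. □

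## 5 An Example That Matches the Exponent

Lemma 3 uses a separate test for each scale at which a hypothesis may have left the current path. This is the source of the loss in the exponent. We now show that no other construction of hard environments can avoid such a loss.

**Theorem 2.** *There is an absolute constant $C$ such that, for every $L\ge1$ and $0<\alpha\le1$, some finite class $H$ of Littlestone dimension $L$ satisfies*

$$N_H(\alpha)\le C\alpha^{-2}L^{1-\alpha/19}.$$

*The learner queries only states on simulated trajectories, and it returns a deterministic stationary policy.*

The returned policy need not belong to $H$. For fixed $\alpha$, the total number of queries is polynomially smaller than the number of mistakes that any online learner for $H$ can be forced to make.

The proof uses an approximate form of sunflower. A distribution $\mu$ on functions $g:Y\to\{0,1\}$ is *$\gamma$-flat around* a function $\varphi$ if every atom of $\mu$ is at most $\gamma$ and

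$$\mu\{g:g(y)\ne\varphi(y)\}\le\gamma\quad\text{for every }y\in Y.$$

Wherever an environment leads the policy $\varphi$, its average error against experts drawn from $\mu$ is then at most $\gamma$. We first build classes in which every moderately large subfamily supports a flat distribution. We then show how a learner exploits this.

### 5.1 Classes with Unavoidable Flat Subfamilies

We use the following product. Let $\Sigma\subseteq\{0,1\}^Y$ have $2^w$ members and Littlestone dimension $w$. Call its members *letters*, the elements of $\Sigma^n$ *words*, and strings of length less than $n$ *nodes*. There are fewer than $2^{nw}$ nodes. The new domain has one copy of $Y$ for each node, called the *window* of that node.

A word $u$ defines a function $h_u$. On the window of a prefix $v$ of $u$, it equals the letter that follows $v$ in $u$. On any other window it is zero, unless we assign $u$ a *decoy* there. A decoy is a function on $Y$ that is used in place of zero.

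For any assignment of decoys, the resulting class has $2^{nw}$ members and Littlestone dimension $nw$. To obtain a shattered tree, use a depth-$w$ tree for $\Sigma$ in the root window. Each of its leaves determines a letter. Continue in the window of that letter, and so on.

**Lemma 4.** *Let $m\ge16$ and $k\ge1$ be integers, and put $w_k=m^{3k}$. There are sets $G_k$ and $\Phi_k$ of Boolean functions on a common finite domain such that:*

*(a) $|G_k|=2^{w_k}$, and $G_k$ has Littlestone dimension $w_k$;*

*(b) $1\le|\Phi_k|\le2^{4mw_k}$;*

*(c) every $B\subseteq G_k$ with $\log|B|\ge16k\,w_k/m$ supports a distribution that is $\frac2{k+1}$-flat around a member of $\Phi_k$.*

*Proof.* For $k=1$, take all functions on $w_1$ points and $\Phi_1=\{0\}$.

Suppose the lemma holds for $k$. The plan is to find many nodes below which $B$ has a flat distribution. We then dilute one of these distributions with a word from elsewhere, whose decoy copies the center. Write

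$$\Sigma=G_k,\quad \Phi=\Phi_k,\quad w=w_k,\quad \gamma=\tfrac2{k+1},\quad \theta=2^{16kw/m},$$

and set

$$n=m^3,\quad W=nw=w_{k+1},\quad D=W/m=m^2w,\quad R=2^{2D},\quad \beta=2^{-w}.$$

Note that $n\le w$, $W\le2^w$, $D\ge256w$ and $|\Phi|\le2^{D/4}$.

**Choosing the decoys.** Independently for each word $u$ and each node $v$ that is not a prefix of $u$, assign a decoy with probability $2^{-D}$. Its value is uniform in $\Phi$. We claim that the following two properties hold together with positive probability.

- **(P1)** There are no $3m$ words and $3m$ nodes such that each of the words has a decoy at each of the nodes.
- **(P2)** Take any $R$ words and any $R$ triples $(v,\varphi_v,Z_v)$, where the nodes $v$ are distinct and of equal depth, $\varphi_v\in\Phi$, and $Z_v$ is a set of at most $n/\beta$ nodes strictly below $v$. Then, for one of the words and one of the triples, the word has the decoy $\varphi_v$ at $v$ and no decoy in $Z_v$.

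Property (P1) fails with probability at most $2^{6mW}2^{-9m^2D}=2^{-3mW}<1/2$.

For (P2), fix the words and triples. Each word has at most one of the nodes $v$ as a prefix, which leaves at least $R(R-1)$ eligible pairs. The sets $\{v\}\cup Z_v$ are disjoint, so these pairs succeed independently. Since $2^{-D}n/\beta\le1/2$, each succeeds with probability at least $2^{-D}/(2|\Phi|)$. All of them fail with probability at most $\exp(-R\,2^{D/2})$. One word and one triple can be described by at most $W(3+n/\beta)\le2^{4w}\le2^{D/4}$ bits. A union bound over at most $2^{R2^{D/4}}$ choices shows that (P2) fails with probability less than $1/2$.

Fix decoys with both properties, and let $G_{k+1}$ be the resulting class. It satisfies (a). We identify its members with words. Let $B$ be a set of words with $\log|B|\ge16(k+1)D$, as in (c).

**Finding many branching nodes.** A *cell* is a triple $(U,v,F)$. Here $U\subseteq B$ is a nonempty set of words with prefix $v$, and $F$ is a set of nodes at each of which all words of $U$ have the same decoy. Let $U_g$ be the words of $U$ with prefix $vg$. Call the letter $g$ *popular* if $|U_g|\ge2^{-2w}|U|$. The cell is *spread* if:

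1. at each node outside $F$, fewer than $2^{-3w}|U|$ words of $U$ have a decoy; and
2. at least $\theta$ letters are popular.

A node $v$ is *branching* if some spread cell has prefix $v$. We claim that there are at least $nR$ branching nodes.

Suppose not. The root and the prefixes of branching nodes form a set $P$ of at most $n^2R$ nodes. Each word has a shortest prefix outside $P$, and there are at most $n^2R2^w$ possibilities for that prefix. Choose the one, $v_0$, that is most common in $B$. No branching node equals or extends $v_0$.

Start from the cell of all words of $B$ with prefix $v_0$, with $F=\emptyset$. Apply the following moves until the cell is spread.

- If condition 1 fails at a node $z$, keep only the words with the most common decoy at $z$, and add $z$ to $F$. This divides $|U|$ by at most $2^{3w}|\Phi|$.
- Otherwise, if condition 2 fails, pass to the largest $U_g$ and replace $v$ by $vg$. Unpopular letters account for at most $2^{-w}|U|\le|U|/2$ words, so this divides $|U|$ by at most $2\theta$.

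After at most $3m$ moves of the first kind and at most $n$ of the second,

$$
\begin{aligned}
\log|U|&\ge16(k+1)D-(2\log n+2D+w)-3m(3w+4mw)-(n+16kD)\\
&\ge D-4w\ \ge\ \log(3m).
\end{aligned}
$$

By (P1), the first move therefore cannot be made $3m$ times. Nor can $v$ become a full word, since that would leave $|U|=1$. So the process ends in a spread cell whose prefix equals or extends $v_0$. This contradiction proves the claim. In particular, some $R$ branching nodes have the same depth.

**A distribution at each branching node.** Take a spread cell $(U,v,F)$. By induction, its popular letters support a distribution $\mu$ that is $\gamma$-flat around some $\varphi_v\in\Phi$. Define $\nu_v$ by drawing $g\sim\mu$ and then a uniform word of $U_g$. At each node outside $F$, the $\nu_v$-probability of a decoy is at most $2^{-3w}/2^{-2w}=\beta$.

Let $Z_v$ be the set of nodes strictly below $v$ that are a prefix of the random word with probability greater than $\beta$. Then $|Z_v|\le n/\beta$. Define a center $\psi_v$ window by window:

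- at a proper prefix of $v$, it is the next letter of $v$;
- at $v$, it is $\varphi_v$;
- at a node of $F$, it is the common decoy;
- elsewhere it is zero.

No node of $F$ is a prefix of a word of $U$. So these cases are disjoint, and $\psi_v$ is zero on the windows of $Z_v$.

For $u\sim\nu_v$, the probability that $h_u$ disagrees with $\psi_v$ at a given point is bounded as follows.

| Window of the point | Bound | Reason |
|---|---|---|
| a proper prefix of $v$, or in $F$ | $0$ | all words of $U$ agree there |
| $v$ | $\gamma$ | $\mu$ is flat around $\varphi_v$ |
| in $Z_v$ | $\gamma+\beta$ | prefix probability at most an atom of $\mu$, decoy probability at most $\beta$ |
| any other | $2\beta$ | prefix and decoy probabilities each at most $\beta$ |

**Adding one word.** Apply (P2) to any $R$ words of $B$ and to the triples $(v,\varphi_v,Z_v)$ of $R$ branching nodes of equal depth. We obtain $u\in B$ and $v$ such that $u$ has the decoy $\varphi_v$ at $v$ and no decoy in $Z_v$. In particular, $v$ is not a prefix of $u$. Hence $u$ is outside the support of $\nu_v$, and $h_u$ agrees with $\psi_v$ on the windows of $v$ and of $Z_v$.

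Let $a=2/(k+3)$, so that $(1-a)\gamma=a$. Give weight $a$ to $u$ and weight $1-a$ to $\nu_v$. Every atom of this mixture is at most $a$. Its probability of disagreeing with $\psi_v$ is at most $(1-a)(\gamma+\beta)\le a+\beta$ on the windows of $v$ and $Z_v$, and at most $a+2\beta$ elsewhere. Since $\beta\le\frac1{(k+2)(k+3)}$, we have $a+2\beta\le\frac2{k+2}$. The mixture is therefore $\frac2{k+2}$-flat around $\psi_v$.

**Counting centers.** The spread cells produced by the moves above have $|F|<3m$. We may therefore add this requirement to the definition of a branching node, with no change to the argument, and use only such cells. Each center is then specified by $(v,\varphi_v)$ and fewer than $3m$ further pairs of a node and a member of $\Phi$. Let $\Phi_{k+1}$ be the set of all functions specified in this way. It does not depend on $B$, and

$$\log|\Phi_{k+1}|\le3m(W+4mw)\le4mW.$$

This proves (b) and (c). □

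### 5.2 The Learner

The final class is one more product of $G_k$. The learner identifies only a prefix of the expert's word, which is long enough for it to act well in the given environment.

*Proof of Theorem 2.* Put $k=\lceil6/\alpha\rceil-1$ and $m=\lfloor L^{1/(3k+1)}\rfloor$. Then $2/(k+1)\le\alpha/3$ and $m\ge\frac12L^{\alpha/19}$. It suffices to achieve $O(kL/(m\alpha))$ queries. If $m<16$, this follows from (2), so assume $m\ge16$.

Let $w=w_k$, which is at most $L/m$, and let $\theta=2^{16kw/m}$. Form the product with letters from $G_k$, words of length $n=\lceil L/w\rceil$, and *no decoys*. Call its domain $X$. Its Littlestone dimension is at least $L$. We give a learner for this class, which also serves a subclass of dimension exactly $L$.

For a string $c$ of length at most $n$, let $h_c$ equal the next letter of $c$ on the window of each proper prefix of $c$, and zero elsewhere. Let $X_c$ be the union of the windows of all nodes that equal or extend $c$. Every expert whose word begins with $c$ agrees with $h_c$ outside $X_c$.

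**Planning without queries.** For each $f:X\to\{0,1\}$, use the simulator to compute an empirical distribution $\hat d_f$. Since $X$ is finite, we can ensure that with probability at least $11/12$, every $\hat d_f$ is within total variation distance $\alpha/6$ of $d_f$.

Call a nonempty string $c$ *settled* if there is a function $f_c$ with

$$\hat d_{f_c}\big(X_c\cup\{x:f_c(x)\ne h_c(x)\}\big)\le\alpha/3. \tag{5}$$

If the estimates are accurate, $f_c$ has error at most $\alpha/2$ for every expert that begins with $c$. Full words are settled, with $f_c=h_c$.

Every node $v$ has fewer than $\theta$ unsettled children. Otherwise, by Lemma 4, their last letters support a distribution $\mu$ that is $\frac\alpha3$-flat around some $\varphi$. Let $f$ equal $\varphi$ on the window of $v$ and $h_v$ elsewhere. For every $x\in X$,

$$\Pr_{g\sim\mu}\big[x\in X_{vg}\ \text{or}\ f(x)\ne h_{vg}(x)\big]\le\alpha/3 .$$

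In the window of $v$, this is the disagreement bound for $\mu$. Strictly below $v$, the event holds for just one letter $g$, so it is the bound on atoms. Elsewhere the event is empty. Averaging over $x\sim\hat d_f$ shows that $f$ satisfies (5) for some $vg$ with $g$ in the support of $\mu$. This contradicts the choice of these children.

Let $\mathcal C$ be the set of settled strings with no settled proper prefix. Each word has exactly one prefix in $\mathcal C$, and the sets $X_c$ for $c\in\mathcal C$ are disjoint. Counting by length gives $|\mathcal C|\le n\theta^n2^w$. Since $n\le2L/w$,

$$\log|\mathcal C|\le\log n+\frac{32kL}{m}+w=O(kL/m).$$

**Querying.** Consider the following online rule. It keeps a set $V$ of candidates, initially $\mathcal C$, and halts when $|V|\le2$. Otherwise it proposes the majority vote of $\{h_c:c\in V\}$. On receiving the label of $x$, it deletes each $c$ for which $h_c(x)\ne h^*(x)$ and $x\notin X_c$.

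The expert's prefix is never deleted. On a mistake, at least half of the candidates voted wrongly. At most one of them is spared, because the sets $X_c$ are disjoint. So each mistake at least halves $|V|-2$, and the rule makes at most $K=\log|\mathcal C|+1$ mistakes.

Run this rule as in Lemma 1 with $J=\lceil12K/\alpha\rceil$. If it proposes $f_\tau$, return that policy. The probability of returning a policy with error above $\alpha$ in this way is at most $1/12$.

If the rule halts first, at most two candidates remain. For each remaining $c$, estimate the error of $f_c$ from $\lceil128/\alpha\rceil$ labeled draws from $d_{f_c}$, and return the policy with the smaller estimate. If the distributions $\hat d_f$ are accurate, one of these policies has error at most $\alpha/2$. By Chernoff bounds, except with probability $2e^{-4}<1/12$, its estimate is below $3\alpha/4$ while a competitor with error above $\alpha$ has an estimate above $3\alpha/4$.

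The three failure probabilities sum to at most $1/4$. The number of queries is $O(K/\alpha)=O(kL/(m\alpha))$, whatever the horizon. □

## 6 Summary

We studied how far the horizon dependence in the label complexity of active imitation learning can be reduced. At long horizons, every class needs $\Omega(L^{1-O(\alpha)})$ queries. Some classes need only $O(\alpha^{-2}L^{1-\Omega(\alpha)})$, while the hardest need $\Theta(L/\alpha)$.

The class of all functions on $L$ points shows that $\lambda(L,\alpha)\le L$. So for large $L$, the bounds in (1) give $\lambda(L,\alpha)=\Theta(L)$ when $\alpha=O(1/\log L)$. They give $\lambda(L,\alpha)=L^{1-\Theta(\alpha)}$ when $\alpha$ lies between a sufficiently large constant times $\log\log L/\log L$ and $1/48$.

We have not determined the behavior between these two ranges, or the best constant in the exponent. The results concern labels only: the hard environments have exponentially many states, and the learner of Theorem 2 is not efficient in simulation or computation.
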